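# Truthful Resource Allocation for Multiple Objectives under Dichotomous Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cho and Goel gave a distributed algorithm that allocates bandwidth so as to approximate every canonical (symmetric, concave, non-decreasing, normalized) social objective at once. Its ratio is $O(\log\rho)$, where $\rho$ is the largest of the number of flows $n$, the number of edges $m$, and the capacity ratio. Their analysis takes the users' requirements as given. We show that logarithmic simultaneous approximation remains possible, without money, when these requirements are private. Our mechanisms are randomized and truthful in expectation, and the guarantees apply to the vector of expected utilities.

For fixed routes of at most $d$ edges, we give a distributed mechanism with ratio $O(\log d)$ that takes $O(\log^2\rho)$ iterations. When each flow has a private family of routes and uses one at a time, we obtain ratio $O(\log nm)$. Finally, consider any finite decision problem in which each agent approves or disapproves of each outcome and agents can be excluded. We give a mechanism with ratio $O(\log n)$ for every such problem, though not in polynomial time. All three ratios are optimal up to constants in the worst case, even for a planner who knows the preferences. For flows that may be split among routes, we obtain $O(\log nm\cdot\log m)$ if reserved routes cannot be spliced together, and a lower bound of $n/3$ if they can.

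## 1 Introduction

A planner who shares out a network usually lacks two pieces of information. She does not know which social objective is the right one, and she does not know what the users need. Approximate majorization deals with the first difficulty, since it produces one allocation that is nearly optimal for all reasonable objectives. Mechanism design deals with the second, but usually for one objective at a time.

This paper shows that both difficulties can be handled together when preferences are dichotomous, meaning that each route or outcome either serves a user or does not. In three of our four settings, truthfulness costs only a constant factor in the worst-case ratio.

### 1.1 Problem description

There are $n$ users and $m$ edges, and edge $e$ has capacity $c_e>0$. Let $R=c_{\max}/c_{\min}$ and $\rho=\max\{n,m,R\}$. A *route* is a nonempty set of edges. No graph structure is needed, so the edges may be arbitrary resources. The capacities and $n$ are public.

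**Fixed routes.** Flow $i$ has a private route $p_i$ of at most $d$ edges, where $d\le m$ is a public bound. It reports a route of at most $d$ edges and is given a rate on it. Its utility is that rate if the reported route contains $p_i$, and zero otherwise.

Our distributed model is that of Cho and Goel [8], with one added acknowledgement bit. In an iteration, a flow agent learns the total price of its route and may send a request along it. An edge agent updates its price from the requests it receives and acknowledges or refuses them. The network runs these agents, and a user controls only its report.

**Multiple routes.** Flow $i$ has a private nonempty family $A_i$ of acceptable routes. Its utility is the total rate reserved for it on routes that contain a member of $A_i$. In the *unsplittable* version, a flow uses one route at a time. In the *splittable* version, it may use many. There our definition of utility assumes *no splicing*: a flow cannot cut up its reserved routes and reassemble the pieces.

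**Arbitrary dichotomous preferences.** There is a finite set $\Omega$ of outcomes, and agent $i$ privately approves a nonempty set $A_i\subseteq\Omega$. The planner chooses an outcome and a set of agents to admit. An agent has utility 1 if it is admitted and approves the outcome, and 0 otherwise. Examples include assigning indivisible items to agents who want any one of several bundles, and choosing the time of an event with controlled admission.

In each setting, $S$ denotes the set of expected utility vectors of lotteries over feasible allocations. A mechanism is *truthful* if, whatever the others report, a true report maximizes a user's expected utility. There are no payments, and prices are only control signals.

A function $U$ is *canonical* if it is symmetric, concave and non-decreasing, with $U(0)=0$. A mechanism has *ratio* $\alpha$ if, under true reports, its expected utility vector $x$ satisfies $U(x)\ge U(y)/\alpha$ for all canonical $U$ and all $y\in S$. We assume $n,m,d\ge2$, and $\log$ has base 2.

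### 1.2 Motivation and related work

Simultaneous approximation of fairness objectives was developed by Kleinberg, Rabani and Tardos [14], Kumar and Kleinberg [15], and Goel and Meyerson [11]. Cho and Goel [8] achieved ratio $O(\log\rho)$ in $O(\log^2\rho)$ distributed iterations. They stressed the need for a pricing mechanism that implements such an allocation, and proposed one. Goel and Nazerzadeh [13] analyzed the convergence of protocols of this kind. The online routing algorithms of Goel, Meyerson and Plotkin [12] and Buchbinder and Naor [6] give fairness guarantees with larger polylogarithmic ratios. All these guarantees take the users' routes as given.

The standard truthful mechanisms each serve one objective. Plaut [18] showed that for fixed routes no truthful mechanism exactly maximizes a power mean with exponent in $(-\infty,1]$, while max-min welfare can be maximized truthfully. The leximin rule is truthful in wide classes of dichotomous problems [16, 3]. The Partial Allocation mechanism of Cole, Gkatzelis and Goel [9] truthfully gives each user a constant fraction of its proportionally fair utility.

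These rules have polynomial ratios. Take a line of $d$ unit edges with one short flow on each edge. If $d$ long flows cross the whole line, max-min fairness has throughput below 2, although $d$ is possible. If there is just one long flow, proportional fairness gives it $1/(d+1)$, although everyone could have $1/2$.

In special domains a single truthful mechanism is exactly optimal for all canonical objectives, a property known as Lorenz dominance. This was shown for matchings by Bogomolnaia and Moulin [5], and for matroid rank valuations by Babaioff, Ezra and Feige [4]. When a user needs several resources together, a Lorenz dominant allocation need not exist. The natural question is then whether a truthful mechanism can match the best approximation that does exist. We know of no earlier result that does so in any of our settings.

### 1.3 Overview of results and techniques

We give truthful mechanisms with the following guarantees.

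| Setting | Ratio | Computation | Theorem |
|---|---|---|---|
| Fixed routes | $O(\log d)$ | $O(\log^2\rho)$ distributed iterations | 3.4 |
| Multiple routes, unsplittable | $O(\log nm)$ | polynomial time* | 4.2 |
| Multiple routes, splittable, no splicing | $O(\log nm\cdot\log m)$ | polynomial time* | 4.2 |
| Dichotomous preferences with exclusion | $O(\log n)$ | exact maximum coverage | 4.4 |

\*When each family is listed explicitly or consists of the paths between two vertices of a graph.

The first, second and fourth ratios are optimal even without incentives (Proposition 4.5). The third is impossible if splicing is allowed (Proposition 4.6). Since $d\le m$, the first also removes the dependence on $n$ and $R$ from the ratio of [8].

In the algorithm of [8], a flow grows in many small steps. Its early steps affect its competitors, and through them the prices it meets later. We remove this feedback by letting each flow take its whole allocation in *one* step, at a random time. In expectation the flow grows much as before, yet it never sees a price that it has influenced. As in [8], the analysis uses the prices at intermediate times as dual certificates.

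With a choice of routes, we run an independent posted-price procedure for each scale of rates. Prices fall as well as rise. An edge therefore pays only a constant overhead at each scale well below its capacity.

For arbitrary outcomes there are no resources to price. We mix optimal covering lists of lengths $1,2,4,\dots$. A direct analysis of the uniform mixture loses two logarithms, one for the number of lists and one for rounding a lottery to a list. We choose weights that depend on the instance so that these losses add rather than multiply. The weights change little when one agent is deleted, so each agent's share can be computed without its report.

Several ingredients are borrowed. Exponential admission prices come from Awerbuch, Azar and Plotkin [2], and starting them near $1/d$ is standard in online packing [6]. Posted prices were used for truthful routing with money in [1]. Prices driven by draining queues or random arrivals are familiar from [17, 10]. Optimal covering lists are the approval version of Chamberlin–Courant committees [7].

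We have not optimized constants. Our mechanisms may leave resources idle, so they are not Pareto efficient.

## 2 Background – Approximate Majorization

Write $x_{(1)}\le\dots\le x_{(n)}$ for the sorted coordinates of $x\ge0$, and let $P_k(x)=x_{(1)}+\dots+x_{(k)}$. A vector $x\in S$ is *$\alpha$-majorized* if $P_k(x)\ge P_k(y)/\alpha$ for all $k$ and all $y\in S$.

**Theorem 2.1** (Goel and Meyerson [11]; see [8, Theorems 2.1 and 2.2]). *If $x$ is $\alpha$-majorized and $y\in S$, then $U(x)\ge U(y/\alpha)$ for every symmetric, concave, non-decreasing $U$. If $U$ is canonical, then $U(x)\ge U(y)/\alpha$.*

It therefore suffices to prove majorization. The function $P_k$ is monotone and positively homogeneous. As a minimum of linear functions, it is also superadditive. Moreover,

$$P_k(x)=\max_{T\ge0}\Big[\sum_i\min\{x_i,T\}-(n-k)T\Big],\tag{1}$$

with the maximum attained at $T=x_{(k)}$. Hence $x$ is $\alpha$-majorized if

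$$\sum_i\min\{y_i,T\}\le\sum_i\min\{\alpha x_i,T\}\qquad\text{for all }y\in S\text{ and }T\ge0.\tag{2}$$

## 3 The Basic Mechanism and Analysis

This section treats fixed routes. Set

$$L=\lceil2\log d\rceil+9,\qquad h=\frac{c_{\min}}{2nL},\qquad \eta=\frac1{2\ln(256dm)}.$$

Define $t_0=0$, $h_j=\max\{h,\eta t_{j-1}\}$ and $t_j=t_{j-1}+h_j$. Let $J$ be the first index with $t_J\ge c_{\max}$. The steps $h_j$ are non-decreasing, and $t_{j+1}\le2t_j$ for $j\ge1$.

Edge $e$ keeps a counter $q_e$ and a price $l_e$. The price of flow $i$ is $w_i=\sum_{e\in p_i}l_e$. We write $q_e(j)$, $l_e(j)$ and $w_i(j)$ for the values after iteration $j$.

```
INITIALIZE()
1  for each edge e:  q_e ← 0;  l_e ← 1/(32d)
2  for each flow i:  b_i ← min{c_e : e ∈ p_i};  a_i ← b_i/L
3      draw an independent exponential clock τ_i with mean a_i

ONE-SHOT-MAJORIZATION()
1  for j ← 1 to J
2      each flow i with t_{j−1} < τ_i ≤ t_j and w_i < 1 sends a request
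3      each edge e adds b_i/c_e to q_e for every new request i through e
4      each edge e sets l_e ← 2^{q_e}/(32d)
5      a new request i is granted rate a_i
           if q_e − b_i/c_e ≤ L − 1 for all e ∈ p_i
```

A flow sends at most one request, and it gets nothing unless that request is granted. Let $x_i$ be its expected rate.

**Feasibility:** The total rate requested through $e$ so far is always $c_eq_e/L$. In the last iteration in which a request through $e$ is granted, we have $q_e\le L$, since $b_i\le c_e$. So the granted rates total at most $c_e$.

**Truthfulness:** Fix the reports and clocks of the other flows. Let $q^-_e(j)$ be the counters in the run where $i$ never requests. Call a route $p$ *open* in iteration $j$ if

$$\sum_{e\in p}\frac{2^{q_e^-(j-1)}}{32d}<1\qquad\text{and}\qquad q_e^-(j)\le L-1\ \text{ for all }e\in p.$$

Suppose $i$ reports $p$ and $\tau_i\in(t_{j-1},t_j]$. Then $i$ has no effect on the other flows' requests in iterations $1,\dots,j$. It is therefore served exactly when $p$ is open in iteration $j$. With $a=\min_{e\in p}c_e/L$, its expected rate is

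$$\sum_{j:\ p\text{ open in }j}\ \int_{t_{j-1}}^{t_j}\exp(-s/a)\,ds.\tag{3}$$

Adding edges to $p$ can only decrease $a$ and shrink the set of open iterations. A report that omits an edge of $p_i$ is worthless. Hence reporting $p_i$ is optimal.

**Approximation guarantee:** From now on all reports are true. We begin with a crude bound for each flow.

**Lemma 3.1** *For every $i$, $x_i\ge\max\{h/4,\ a_i/(16n)\}$.*

**Proof:** Since $t_1=h\le a_i/(2n)$, some $j\ge1$ has $a_i/(4n)<t_j\le a_i/(2n)$. In the first $j$ iterations, each other flow requests expected rate at most $t_j$. By Markov's inequality, with probability at least $1/2$ the requests in the run without $i$ total at most $a_i$. In that case $q_e^-(j)\le1$ on $p_i$, so $p_i$ is open in iterations $1,\dots,j$. By (3), $x_i\ge\frac12t_j\exp(-1/2)\ge t_j/4$. ∎

Flow $i$ is *live* in iteration $j$ if $\tau_i>t_{j-1}$ and $w_i(j-1)<1$. A live flow was also live in every earlier iteration.

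Condition on the history up to time $t_{j-1}$. The clocks are memoryless, so the live flows request independently. The expected rate that $i$ requests in iteration $j$ is

$$\gamma_{ij}=\mathbf 1[i\text{ live in }j]\cdot a_i\big(1-\exp(-h_j/a_i)\big)\le h_j.$$

The increment $Z$ of $q_e$ is a sum of independent $[0,1]$-valued variables, with mean

$$\mu_{ej}=\frac{L}{c_e}\sum_{i:e\in p_i}\gamma_{ij}.$$

For $u\in[0,1]$ we have $2^u\le1+u$ and $2^{-u}\le1-u/2$. Hence, conditionally on the history,

$$\mathbb E[2^{Z}]\le\exp(\mu_{ej}),\qquad \mathbb E[2^{-Z}]\le\exp(-\mu_{ej}/2).\tag{4}$$

Call iteration $j$ *calm* if $\mu_{ej'}\le1$ for all $e$ and all $j'\le j$. This event is determined by the history up to time $t_{j-1}$.

**Lemma 3.2** *With probability at least $7/8$, every iteration is calm.*

**Proof:** Fix $e$. By (4),

$$M_j=2^{-q_e(j)}\exp\Big(\tfrac12\sum_{j'\le j}\mu_{ej'}\Big)$$

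is a non-negative supermartingale with $M_0=1$.

Suppose $\mu_{ej}>1$. If $h_j=h$, then $\mu_{ej}\le Lnh/c_e\le1/2$. So we must have $h_j=\eta t_{j-1}$. The function $(1-\exp(-u/a))/u$ decreases in $u$, and flows live in iteration $j$ were live earlier. Hence $\mu_{ej'}\ge\mu_{ej}h_{j'}/h_j$ for $j'<j$, and so $\sum_{j'<j}\mu_{ej'}>1/\eta$.

Some flow through $e$ is live in iteration $j$, so $2^{q_e(j-1)}<32d$. Thus $M_{j-1}>256dm/(32d)=8m$. By the maximal inequality for non-negative supermartingales, this happens for some $j$ with probability at most $1/(8m)$. A union bound over the edges finishes the proof. ∎

We now build a dual certificate. Fix an iteration $j\ge1$ and write $t=t_j$. Let $\kappa$ be the last calm iteration among $1,\dots,j$. It exists because the first iteration is always calm. Define

$$r_i=\sum_{j'\le j}\mathbb E\big[\gamma_{ij'}\mathbf 1[j'\text{ calm}]\big],\qquad \bar l_e=\mathbb E[l_e(\kappa)],$$

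$$H=\Big\{e:\bar l_e\ge\frac1{16d}\Big\},\qquad \bar w_i=\sum_{e\in p_i\cap H}\bar l_e.$$

Note that $r_i\le t$.

**Lemma 3.3** *The following hold.*

1. *$x_i\ge r_i/2$ for every $i$.*
2. *If $\bar w_i<1/16$, then $x_i\ge\min\{t/4,\ b_i/(16L)\}$.*
3. *$\sum_{e\in H}c_e\bar l_e\le4L\sum_i\min\{r_i,\ t\bar w_i\}$.*

**Proof:**

*Part 1.* Condition on a history in which $j'$ is calm and $i$ is live, and on $i$ requesting in iteration $j'$. For $e\in p_i$, let $Z'$ be the increment of $q_e$ due to the other flows. As in (4), $\mathbb E[2^{Z'}]<3$.

Since $2^{q_e(j'-1)}<32d$, a refusal at $e$ requires $2^{Z'}>2^{L-1}/(32d)\ge8d$. This has probability at most $3/(8d)$. So the request is granted with probability at least $5/8$. Summing over $j'$ gives the claim.

*Part 2.* The edges of $p_i$ outside $H$ contribute at most $1/16$ to $\mathbb E[w_i(\kappa)]$, so $\mathbb E[w_i(\kappa)]<1/8$. By Markov's inequality and Lemma 3.2, with probability at least $3/4$ we have both $\kappa=j$ and $w_i(j)<1$.

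Let $j(s)$ be the iteration whose time interval contains $s$. By memorylessness,

$$r_i=\int_0^t\Pr\big[j(s)\text{ is calm},\ i\text{ is live in }j(s),\ \tau_i>s\big]\,ds.$$

For $s\le\min\{t,a_i/4\}$ we have $\Pr[\tau_i\le s]\le1/4$, so the integrand is at least $1/2$. Thus $r_i\ge\frac12\min\{t,a_i/4\}$, and part 1 gives the claim.

*Part 3.* In a calm iteration $j'$, (4) shows that the conditional expected increase of $l_e$ is at most $2\mu_{ej'}l_e(j'-1)$. For $e\in H$ we have $\bar l_e\le2(\bar l_e-l_e(0))$. Therefore

$$\sum_{e\in H}c_e\bar l_e\le4L\sum_i\ \sum_{j'\le j}\mathbb E\Big[\mathbf 1[j'\text{ calm}]\ \gamma_{ij'}\sum_{e\in p_i\cap H}l_e(j'-1)\Big].$$

We bound the sum over $j'$ in two ways. The innermost sum is below 1 whenever $\gamma_{ij'}>0$, which gives the bound $r_i$. Also $\gamma_{ij'}\le h_{j'}$, and $l_e(j'-1)\le l_e(\kappa)$ when $j'$ is calm. This gives the bound $t\bar w_i$. ∎

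**Theorem 3.4** *For fixed routes of at most $d$ edges,* ONE-SHOT-MAJORIZATION *is truthful, always feasible, and takes $O(\log^2\rho)$ iterations. Its expected rates are $\alpha$-majorized with $\alpha=640L=O(\log d)$.*

**Proof:** Feasibility and truthfulness were shown above, and the iterations are counted below. It remains to verify (2).

Since $y_i\le b_i\le c_{\max}$, it is enough to consider $T\le c_{\max}$. If $T\le64Lh$, Lemma 3.1 gives $\alpha x_i\ge T$ for every $i$, and (2) holds. Otherwise, choose $j$ so that $t=t_j$ satisfies

$$64Lt\le T\le128Lt.$$

Let $\theta_i=\min\{1,16\bar w_i\}$. Then $\min\{y_i,T\}\le\theta_iy_i+(1-\theta_i)\min\{b_i,T\}$. Because $y$ respects the capacities, $\sum_i\theta_iy_i\le16\sum_{e\in H}c_e\bar l_e$. Part 3 of Lemma 3.3 now gives $\sum_i\min\{y_i,T\}\le\sum_iB_i$, where

$$B_i=64L\min\{r_i,t\bar w_i\}+(1-\theta_i)\min\{b_i,T\}.$$

We show that $B_i\le T$ and $B_i\le\alpha x_i$.

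If $\theta_i=1$, then $B_i\le64Lr_i\le T$. Otherwise, $B_i\le T\bar w_i+(1-16\bar w_i)T\le T$.

By part 1, the first term of $B_i$ is at most $128Lx_i$. The second term vanishes unless $\bar w_i<1/16$. In that case part 2 bounds it by $\min\{b_i,128Lt\}\le512Lx_i$. So $B_i\le640Lx_i$, and (2) follows. ∎

**Running time:** At most $1/\eta+1$ steps have length $h$, and every other step multiplies $t_j$ by $1+\eta$. Hence $J=O(\eta^{-1}\log(nRL))=O(\log^2\rho)$.

**Realized rates:** The vector $x$ is itself feasible. Allocating $x$ is therefore a deterministic truthful mechanism with the same ratio, although we do not know how to compute $x$ exactly in polynomial time.

One can instead allocate the average of $\lceil256\,n\ln n\rceil$ independent runs, which is feasible and truthful by linearity. Each run gives flow $i$ either $0$ or $a_i$, and $x_i\ge a_i/(16n)$. By a Chernoff bound, with probability at least $1-1/n$ every flow receives at least $x_i/2$. The realized rates are then $O(\log d)$-majorized. The runs can share the same iterations, at the cost of correspondingly longer messages.

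## 4 Extensions and Limits

### 4.1 Multi-path routing

Put $s=1$ in the unsplittable case and $s=m$ in the splittable case. In both cases, every $y\in S$ is an average of feasible allocations in which each flow uses at most $s$ acceptable routes. For $s=m$, this follows by taking a basic solution of the linear program that routes one flow within its given edge loads.

The *scales* are the numbers $t=2^jt_{\min}\le mc_{\max}$ with $j\ge0$, where $t_{\min}=c_{\min}/(2n)$. At scale $t$, a route is *eligible* if all its edges have capacity at least $t/s$. Set

$$\varepsilon=\frac1{16nm},\qquad\sigma_e=\min\{t,c_e\},\qquad\delta_e=\frac{8c_e}{n\sigma_e}.$$

The following procedure is run separately at each scale.

1. Order the flows uniformly at random. Cut the order into two *passes* of lengths $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Each pass starts with all $q_e=0$.
2. The price of edge $e$ is $l_e=\varepsilon2^{\lfloor q_e\rfloor}$. A route is *affordable* if it is eligible and its total price is below 1.
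3. At the turn of flow $i$, consider routings on its affordable reported routes, with total rate at most $t$ and edge loads $z_e\le c_e$. Select one of largest rate, and among those one of least cost $\sum_el_ez_e$. For $s=1$, take rate $t$ on a cheapest affordable route, if there is one.
4. After each turn, set $q_e\leftarrow\max\{0,\ q_e+z_e/\sigma_e-\delta_e\}$ for every edge.

In the splittable case, a flow receives the sum of its routings over all scales, divided by a public number $M$ defined below. In the unsplittable case, it receives only the route from its largest successful scale, again with the rate divided by $M$. This retains at least half of the sum.

**Feasibility:** Always $z_e\le\sigma_e$, and an edge is used only when its price is below 1. So $q_e\le Q:=\log(16nm)+2$. By step 4, the load on $e$ at scale $t$ is at most $2Q\sigma_e+8c_e$. This load is also at most $nt$, and it is zero for $t>sc_e$.

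Sum over the three ranges $t\le c_e/n$, $c_e/n<t\le c_e$ and $c_e<t\le sc_e$. The total load is at most $Mc_e$, where

$$M=2+\big[8(\log n+1)+4Q\big]+(2Q+8)\lceil\log s\rceil=O(\log nm\cdot\log2s).$$

**Truthfulness:** Fix the orders. At each scale, the prices that a flow meets do not depend on its report. Take the useful part of the routing obtained by a false report, and shrink each route to an acceptable one. The result is among the options in step 3 under the true report. So the truth maximizes the useful rate at every scale. For $s=1$, it follows that the truth succeeds at any scale from which a false report retains a useful route.

**Lemma 4.1** *Suppose the flows in a set $K$ can be routed together within the capacities, at rate $2t$ each, on acceptable routes that are eligible at scale $t$. Then the expected total rate selected at scale $t$ is at least $t(|K|-1/2)$.*

**Proof:** Call the given routing the comparison routing. Its load on $e$ is $G_e\le\min\{c_e,2nt\}$. For $i\in K$, let $C_i$ be the cost of the comparison routing of $i$ at the current prices.

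At any turn, the selected rate $v$ and loads $z$ satisfy $v-\sum_el_ez_e\ge0$, since the routes used have price below 1. We claim that at the turn of $i\in K$,

$$v-\sum_el_ez_e\ge t-C_i.\tag{5}$$

This is clear if $C_i\ge t$. Otherwise, split the comparison routing of $i$ by route price into a cheaper half and a dearer half, each of rate $t$. The dearer half costs less than $t$, so it contains a route of price below 1. Hence the whole cheaper half is affordable. So $v=t$, and the selected cost is at most $C_i$.

Now fix one pass, and condition on the flows seen so far *in that pass*. The next flow $i$ is uniform among at least $n/2$ flows. So the conditional expectation of $\mathbf 1[i\in K]\,C_i$ is at most $(2/n)\sum_eG_el_e$. We show that for every edge,

$$\frac{2G_e}n\sum_{\text{turns}}l_e\le\sum_{\text{turns}}l_ez_e+4\varepsilon tn,\tag{6}$$

where the sums are over the turns of the pass.

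If $\delta_e>1$, then $q_e$ stays at zero, and (6) follows from $G_e\le2nt$. If $\delta_e\le1$, let $u=z_e/\sigma_e\in[0,1]$. One turn changes $q_e$ from $q$ to $q'$, where

$$2^{q'}\le1+2^q(1+u)(1-\delta_e/2)\le1+2^q(1+u-\delta_e/2).$$

Summing over the pass gives $(\delta_e/2)\sum2^q\le\sum2^qu+n$. Multiply by $\varepsilon\sigma_e/2$, and use $l_e\le\varepsilon2^q\le2l_e$ and $G_e\le c_e$. This yields (6).

Sum (5) over the turns of flows in $K$, and add $v-\sum_el_ez_e\ge0$ for the other turns. Take expectations and apply (6). The costs cancel, so the expected rate selected in the pass is at least

$$t\,\mathbb E|K\cap\text{pass}|-4\varepsilon tnm=t\,\mathbb E|K\cap\text{pass}|-t/4.$$

Adding the two passes proves the lemma. ∎

**Theorem 4.2** *The mechanism is always feasible, and it is truthful for every choice of its random orders. Its expected rates are $O(\log nm)$-majorized in the unsplittable case, and $O(\log nm\cdot\log m)$-majorized in the splittable case without splicing.*

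**Proof:** Fix $y\in S$. For $t>t_{\min}$, let $K_t=\{i:y_i\ge3t\}$. A flow using at most $s$ routes carries at most $t$ on ineligible ones, and this bound survives averaging. So Lemma 4.1 applies to $K_t$. At scale $t_{\min}$ it applies to the set of all flows, which we take as $K_{t_{\min}}$.

Let $x^t\in[0,t]^n$ be the expected rates selected at scale $t$. Use (1) with $T=t$, together with Lemma 4.1 and the integrality of $|K_t|-(n-k)$. This gives

$$P_k(x^t)\ge\frac t2\big(|K_t|-(n-k)\big)^+.$$

The last factor counts how many of the $k$ poorest flows of $y$ lie in $K_t$. For each flow $i$, the largest scale $t$ with $i\in K_t$ exceeds $y_i/6$. Hence $\sum_tP_k(x^t)\ge P_k(y)/12$. Since $x\ge\sum_tx^t/(2M)$, superadditivity gives $P_k(x)\ge P_k(y)/(24M)$. ∎

**Running time:** There are $O(\log\rho)$ scales. For explicit families, step 3 is a small linear program. For the paths between two vertices, note that prices are positive integer multiples of $\varepsilon$. Step 3 is then a linear program on a graph whose vertices also record the price spent so far, which takes at most $16nm$ values. Cutting cycles out of walks only reduces loads and costs.

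### 4.2 Arbitrary dichotomous preferences

Let $J=\lceil\log n\rceil$. A list of outcomes, with repetitions allowed, *covers* an agent if it contains an outcome that the agent approves. For $0\le j\le J$, let $C_j$ be a list of length $2^j$ that covers the most agents. Ties are broken by a fixed order on lists.

Let $N_j$ be the number of agents that $C_j$ leaves uncovered, and put $N_{-1}=n$. Then $n\ge N_0\ge\dots\ge N_J=0$. Define

$$D_j=N_{j-1}-N_j,\qquad V_j=\sum_{u=j}^J2^{-u}(D_u+1),\qquad\lambda_j=1+\ln\frac{V_{j-1}}{V_j},$$

with the conventions $D_{-1}=0$ and $V_{-1}=V_0$. Note that $\lambda_j\ge1$. Let $\lambda_j^{-i}$ be the same quantity computed without agent $i$, keeping the same $J$. Put $Z=7(J+1)$.

The mechanism computes these quantities from the reports and then acts as follows.

1. Choose level $j$ with probability $(\lambda_j+4)/Z$. With the remaining probability, admit nobody.
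2. Choose a uniformly random position of $C_j$, and implement the outcome there.
3. If this is the first position of $C_j$ that agent $i$ approves, admit $i$ with probability $(\lambda_j^{-i}+2)/(\lambda_j+4)$. Otherwise exclude $i$.

**Feasibility:** We have $V_0\le n+2\le2^{J+1}$ and $V_J\ge2^{-J}$. The logarithms telescope, so

$$\sum_j(\lambda_j+4)=5(J+1)+\ln(V_0/V_J)\le Z.$$

Deleting an agent decreases each $N_j$ by 0 or 1, so it changes each $D_j$ by at most 1. Each $D_j+1$, and hence each $V_j$, changes by a factor between $1/2$ and $2$. Thus $|\lambda_j^{-i}-\lambda_j|\le\ln4<2$, and

$$\lambda_j\le\lambda_j^{-i}+2\le\lambda_j+4.\tag{7}$$

So all the probabilities are valid.

**Truthfulness:** Level $j$ contributes either $0$ or $2^{-j}(\lambda_j^{-i}+2)/Z$ to the utility of agent $i$. The second value does not depend on the report of $i$. A truthful agent obtains it whenever it is covered.

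Suppose the list $C$ chosen under the truth does not cover $i$, but a false report makes the contribution positive. The list $C'$ chosen under that report then covers $i$ according to both reports. So the coverage of $C'$ is the same under both reports, while the false report can only increase the coverage of $C$. As $C$ beats $C'$ under the truth, it also beats $C'$ under the false report. This is a contradiction.

**Approximation guarantee:** Partition the ranks $1,\dots,n$ into blocks. Block $l$ consists of the $D_l$ ranks $r$ with $N_l<r\le N_{l-1}$. Larger $l$ thus corresponds to poorer agents. The next lemma bounds every lottery in terms of the optimal lists.

**Lemma 4.3** *Let $y\in S$ and $D_l\ge1$. The average of $y_{(r)}$ over any nonempty initial segment of block $l$ is at most*

$$4\cdot2^{-l}\Big(1+\ln\Big(1+\frac{D_{l-1}}{D_l}\Big)\Big).$$

**Proof:** For $l\le1$ this follows from $y\le1$. So let $l\ge2$, and let $r$ lie in block $l$.

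Append to $C_{l-2}$ a further $2^{l-2}$ outcomes, drawn independently from the lottery that gives $y$. The new list has length $2^{l-1}$, so it leaves at least $N_{l-1}$ agents uncovered. All but at most $r-1$ agents have $y_i\ge y_{(r)}$. Taking expectations,

$$N_{l-1}\le(r-1)+(N_{l-2}-r+1)\exp(-2^{l-2}y_{(r)}).$$

With $u=N_{l-1}-r+1$, this says $y_{(r)}\le4\cdot2^{-l}\ln(1+D_{l-1}/u)$. As $r$ runs through the block, $u$ runs through $1,\dots,D_l$, and

$$\sum_{u=1}^{D_l}\ln\Big(1+\frac{D_{l-1}}u\Big)=\ln\binom{D_{l-1}+D_l}{D_l}\le D_l\Big(1+\ln\Big(1+\frac{D_{l-1}}{D_l}\Big)\Big).$$

This bounds the average over the whole block. The coordinates are sorted, so an initial segment has no larger average. ∎

**Theorem 4.4** *For every finite outcome set with dichotomous preferences and exclusion, the mechanism is truthful, and its expected utilities are $154(\lceil\log n\rceil+1)$-majorized.*

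**Proof:** Fix $y\in S$ and $k$, and let block $j$ contain rank $k$. Let $g_l$ be the number of ranks at most $k$ in block $l$. Then $g_l=D_l$ for $l>j$, $1\le g_j\le D_j$, and $g_l=0$ for $l<j$. Put

$$\beta_l=2^{-l}g_l,\qquad B=\sum_l\beta_l,\qquad W=\sum_l\lambda_l\beta_l\ge B.$$

By (7), level $l$ gives at least $2^{-l}\lambda_l/Z$ to all but $N_l$ agents. By superadditivity,

$$Z\,P_k(x)\ge\sum_l\lambda_l2^{-l}(k-N_l)^+\ge W.$$

By Lemma 4.3, $P_k(y)\le4\sum_{l:g_l>0}E_l$, where

$$E_l=\beta_l\big(1+\ln(1+D_{l-1}/D_l)\big).$$

For $l\ge j+2$, blocks $l$ and $l-1$ both lie wholly among the first $k$ ranks. The inequality $\ln(1+u)\le u$ gives

$$E_l\le\beta_l+\beta_{l-1}/2\le\lambda_l\beta_l+\beta_{l-1}/2.$$

For $l\in\{j,j+1\}$ with $g_l>0$, put $a=2^{-l}D_l\ge\beta_l$. Then $1+D_{l-1}/D_l\le V_{l-1}/a$, so

$$E_l\le\beta_l\Big(\lambda_l+\ln\frac{V_l}a\Big)\le\lambda_l\beta_l+(V_l-a).$$

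Since $\beta_j\ge2^{-j}$, we have $V_l-a\le\sum_{u>j}\beta_u+2\cdot2^{-j}\le2B$.

Altogether, $\sum_lE_l\le W+B/2+4B\le11W/2$. Hence $P_k(y)\le22W\le22Z\,P_k(x)$. ∎

This mechanism solves maximum coverage exactly, so we make no claim of polynomial running time.

### 4.3 Lower bounds

Nearly logarithmic lower bounds for simultaneous approximation go back to Kumar and Kleinberg [15]. For completeness we prove the form needed here, using the familiar instance of nested intervals.

**Proposition 4.5** *For $d=2^g$ there is a fixed-route instance with $m=d$ unit edges and $n=(g+1)d$ flows in which every allocation has ratio at least $(g+1)/4$. The same bound holds in the other settings.*

**Proof:** Take a line of $d$ edges. For $0\le j\le g$, cut it into $2^j$ equal intervals. Each interval is the route of $2^{g-j}$ flows of *level* $j$. Every level thus has $d$ flows.

Fix $j$ and consider the following lottery. Choose level $u\ge j$ with probability $2^{j-u-1}$, and serve one random flow in each of its intervals at rate 1. With the remaining probability, serve nobody. Every flow of level at least $j$ gets expected rate $2^{j-g-1}$. So $P_{(j+1)d}$ can be as large as $2^{j-1}$.

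Now let $x$ have ratio $\alpha$, and let $v_u$ be its total rate at level $u$. Summing the capacity constraints gives $\sum_u2^{-u}v_u\le1$. Each $P_k$ is canonical, so

$$2^{j-1}/\alpha\le P_{(j+1)d}(x)\le\sum_{u\le j}v_u.$$

Multiply by $2^{-j}$ and sum over $j$ to get $(g+1)/(2\alpha)\le2$.

Fixed routes are a special case of multiple routes. For the setting of Section 4.2, let the outcomes be the sets of flows with disjoint routes, and let each flow approve the sets containing it. The same argument applies. ∎

Finally, we show that the splittable result needs its assumption. Say that *splicing is allowed* if a flow given edge loads $z$ obtains the largest rate it can route within $z$ on its acceptable routes.

**Proposition 4.6** *If splicing is allowed and route families are arbitrary, every truthful mechanism for $n$ flows and $n^2$ unit edges has ratio at least $n/3$, even for total throughput.*

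**Proof:** A *narrow* flow accepts any single edge, and a *wide* flow accepts any set of $n$ edges. Write $|z|=\sum_ez_e$.

A wide flow obtains at most $|z|/n$ from $z$. If $|z|\ge n$, then $nz/|z|$ has entries in $[0,1]$ that sum to $n$. It is therefore a convex combination of indicator vectors of $n$-sets, and the flow obtains exactly $|z|/n$. So a wide flow always obtains at least $|z|/n-1$.

When all flows are wide, the throughput is at most $n$, so some flow $i$ has expected utility at most 1. Now make $i$ narrow. The optimum becomes $n^2$, and the other flows still obtain at most $n$ in total. A mechanism with ratio $\alpha$ must therefore give $i$ loads with $\mathbb E|z|\ge n^2/\alpha-n$.

A wide flow $i$ that claims to be narrow thus has expected utility at least $n/\alpha-2$. Truthfulness forces $n/\alpha\le3$. ∎

Two questions remain open. For splittable flows without splicing, our upper and lower bounds differ by a factor of order $\log m$. We also do not know whether a truthful mechanism with polylogarithmic ratio can be Pareto efficient.
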